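# On the Privacy Guarantee of Triple Matrix-Masking: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple matrix-masking collects data from $n$ individuals, each of whom appends $p_2\ge n$ Gaussian noise variables to a record before masking it. Ding, Miao and Wu stated that the procedure is $\epsilon$-strong collection obfuscating whenever the noise dominates the data with probability at least $1-\epsilon$. We compute the posteriors of the public, the data collector and the masking service provider, assuming no collusion, from two Gram matrices and Bayes' rule. For $p_2=n+1$ this gives a short proof of their theorem, with the same $\epsilon$ and for every prior. The theorem cannot be proved in its published generality, because it is false for every other $p_2\ge n$: for any prior with a density, the required conditions then hold with probability zero. For all $p_2\ge n$ we prove the support half of the theorem as stated, together with a total variation bound in place of the posterior half.

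*Key words and phrases:* matrix masking, collection obfuscation, Wishart distribution.

## 1. Introduction

Participants in a study may be unwilling to hand their records to anyone, including the investigator. Random orthogonal masking [Ting et al., 2008] replaces a data matrix $X_1$ by $AX_1$, which preserves $X_1^\top X_1$ and hence least squares fits among its columns. The triple matrix-masking (TM²) procedure of Wu et al. [2017] produces $AX_1$ without assembling $X_1$ in one place.

Ding, Miao and Wu [2020], cited below as DMW, analyzed a version of TM² in which $p_2$ Gaussian columns are appended to the $n$ rows of data. Their main result, Theorem 3.9, has two halves. When the noise is large enough, every orthogonal transform of $X_1$ is compatible with each party's view (their Theorem 3.7), and each party's posterior is the prior restricted to these transforms (their Theorem 3.8). Later work combines TM² with differential privacy [Ding et al., 2022]. We know of no other proof of the theorem and no earlier correction.

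DMW compute the posterior by integrating over the sets of masks compatible with a view and constructing bijections between those sets. We eliminate the masks first. A uniformly masked matrix carries the same information as its Gram matrix, so the masking service provider in effect observes $X_1^\top X_1$ and $X_1X_1^\top+W$, where $W$ is a Wishart matrix. Bayes' rule then shows that its posterior is the restricted prior, weighted by a determinant to the power $(p_2-n-1)/2$.

When $p_2=n+1$ the weight disappears and the theorem follows. Otherwise the weight remains, and **the published theorem is false**. Our restriction to $p_2=n+1$ is therefore necessary, and we prove this. The failure can be severe. In one example the hypothesis holds with probability near one, and yet the provider identifies an individual with probability near one.

The tools are classical. In differential privacy, Sheffet [2015] analyzed appended Gaussian samples through the density of a shifted Wishart matrix. Jiang et al. [2015] used the disappearance of the determinant when the degrees of freedom exceed the dimension by one. From DMW we retain the completion of a Gram matrix in the support argument, and the observation that the Gaussian exponent is constant on an orbit.

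Section 2 recalls the procedure. Section 3 contains the whole proof for $p_2=n+1$ and states the results for other $p_2$. Section 4 compares the proofs. The appendices, which the main proof does not use, treat the failure and the total variation bound.

## 2. The TM² Procedure and the Views of Its Parties

Let $\mathcal O_n$ be the group of $n\times n$ orthogonal matrices. The data $X_1$ form an $n\times p_1$ matrix, $1\le p_1<n$, with an arbitrary prior distribution. The noise $X_2$ is an $n\times p_2$ matrix of i.i.d. $N(0,\sigma^2)$ entries, $\sigma>0$. Put $X=(X_1,X_2)$ and $p=p_1+p_2$. The masks $A_1,A_2\in\mathcal O_n$ and $B\in\mathcal O_p$ are uniform (Haar distributed), and $X_1,X_2,A_1,A_2,B$ are independent.

**Step 1.** The collector sends $B$ to the participants.

**Step 2.** Participant $i$ sends row $i$ of $M_R=XB$ to the masking service provider.

**Step 3.** The provider sends $A_2XB$ to the collector.

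**Step 4.** The collector removes $B$, drops the noise columns, and publishes $M_L=AX_1$, where $A=A_1A_2$.

The resulting views are as follows.

| Party | View |
|---|---|
| Public | $M_L$ |
| Collector | $(A_1,B,A_2X)$ |
| Provider | $(A_2,M_L,M_R)$ |

As in the analysis of DMW, "party" means one of these three, and there is no collusion. Participants, who know their own rows, are not counted among the parties.

## 3. Analysis of the Privacy Guarantee

### 3.1. Notation, Definitions and Two Classical Lemmas

For symmetric matrices, $S\prec S'$ means that $S'-S$ is positive definite, and $S\preceq S'$ that it is positive semidefinite. Write

$$H=X_1^\top X_1,\qquad W=X_2X_2^\top,\qquad G=XX^\top=X_1X_1^\top+W,$$

and let $\lambda=\lambda_{\max}(H)=\lambda_{\max}(X_1X_1^\top)$. The noise condition of DMW is

$$\lambda_{\min}(W)>\lambda. \tag{3.1}$$

It cannot hold if $p_2<n$, so we assume $p_2\ge n$ throughout.

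The *restricted support* of a view is the set of $n\times p_1$ matrices that produce that view for some choice of noise and masks. By Lemma 3.2 below, knowing $H$ is the same as knowing the orbit $\mathcal O_nX_1$. The *prior restricted to the orbit* is the conditional law $\nu_H$ of $X_1$ given $H$. Remark 1 checks that this agrees with the formula DMW use for priors with a density.

**Definition 3.1 (DMW).** The procedure is *$\epsilon$-strong collection obfuscating* if, with probability at least $1-\epsilon$, the following hold for each party:

(i) the restricted support of its view is $\mathcal O_nX_1$;

(ii) the posterior law of $X_1$ given its view is $\nu_H$.

DMW Theorem 3.9 asserts this property whenever (3.1) has probability at least $1-\epsilon$.

Both of our lemmas are standard [Eaton, 1983]. We prove them so that no part of the work is left to a citation.

**Lemma 3.2.** *Two $n\times p$ matrices satisfy $YY^\top=Y'Y'^\top$ if and only if $Y'=YQ$ for some $Q\in\mathcal O_p$. Hence the law of $YB$ depends on $Y$ only through $YY^\top$. By transposition, the same holds for left multiplication and $Y^\top Y$.*

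*Proof.* If the Gram matrices agree, then $\|zY\|=\|zY'\|$ for every row vector $z$. So $zY\mapsto zY'$ is a well-defined isometry between the row spaces, and it extends to an orthogonal map $Q$. The converse is immediate. Finally, $QB$ has the same law as $B$. □

The second lemma is due to Wishart [1928]. The row-by-row argument follows the decomposition of Bartlett [1933]; see also Ghosh and Sinha [2002].

**Lemma 3.3.** *On the space of symmetric matrices, $W$ has density*

$$f(w)=c\,(\det w)^{(p_2-n-1)/2}\,e^{-\operatorname{tr}w/(2\sigma^2)}\quad\text{for } w\succ0, \tag{3.2}$$

*and $f(w)=0$ otherwise, where $c$ is a normalizing constant.*

*Proof.* Let $D_i$ be the $i$th leading principal minor of $W$, with $D_0=1$. Condition on the first $i-1$ rows of $X_2$, which are almost surely linearly independent. In an orthonormal basis of their span they form a square matrix $L$ with $|\det L|=D_{i-1}^{1/2}$.

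The projection of row $i$ on this span has coordinates $t\sim N(0,\sigma^2I_{i-1})$. Its squared distance from the span is $r=D_i/D_{i-1}\sim\sigma^2\chi^2_{p_2-i+1}$, independent of $t$. The new entries are $(W_{1i},\dots,W_{ii})=(Lt,\|t\|^2+r)$, an injective function of $(t,r)$ with Jacobian $|\det L|$. Their conditional density is therefore a constant times

$$\frac{r^{(p_2-i-1)/2}}{D_{i-1}^{1/2}}\,e^{-W_{ii}/(2\sigma^2)}
=\frac{D_i^{(p_2-i-1)/2}}{D_{i-1}^{(p_2-i)/2}}\,e^{-W_{ii}/(2\sigma^2)}\qquad\text{on }\{D_i>0\}.$$

This depends on the earlier rows only through their entries of $W$. The product over $i=1,\dots,n$ telescopes to (3.2). □

### 3.2. The Restricted Support

Under (3.1) we have

$$uu^\top\preceq\lambda I\prec W\preceq G\qquad\text{for every }u\in\mathcal O_nX_1. \tag{3.3}$$

**Theorem 3.4.** *For every $p_2\ge n$, condition (i) holds for the public and the collector. Under (3.1) it also holds for the provider.*

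*Proof.* Each view determines $M_L$, so its restricted support lies in the orbit. Conversely, let $u=PX_1$ with $P\in\mathcal O_n$. Replacing $(X,A_2)$ by $(PX,A_2P^\top)$ preserves the views of the public and the collector.

By (3.3) and $p_2\ge n$, we can write $G-uu^\top=vv^\top$ with $v$ of size $n\times p_2$. Lemma 3.2 gives $Q\in\mathcal O_p$ with $(u,v)Q=M_R$. Replacing $(X,A_1,B)$ by $((u,v),AP^\top A_2^\top,Q)$ preserves the provider's view. □

### 3.3. The Posterior on the Restricted Support

**Theorem 3.5.** *For every prior and every $p_2\ge n$, almost surely the public and the collector have posterior $\nu_H$, and the provider has posterior*

$$\rho(du)\ \propto\ \det(G-uu^\top)^{(p_2-n-1)/2}\,\nu_H(du)\quad\text{on }\{u:uu^\top\prec G\}, \tag{3.4}$$

*with no mass elsewhere.*

*Proof.* Given $A_2$, the matrix $A$ is uniform and $A_2X_2$ has the law of $X_2$. Thus $(A_1,B,A_2X_2)$ is independent of $(X_1,A_2)$ and can be dropped from the collector's view. Likewise $A_2$ is independent of $(X,A,B)$ and can be dropped from the provider's view. The three views reduce to

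$$AX_1,\qquad A_2X_1,\qquad (AX_1,XB).$$

They determine the statistics $H$, $H$ and $(H,G)$, respectively. By Lemma 3.2, the law of each view given $X$ depends only on its statistic. Each view is therefore conditionally independent of $X$ given its statistic, and the three posteriors are the laws of $X_1$ given $H$, $H$ and $(H,G)$.

Given $X_1=u$, the matrix $G=uu^\top+W$ has density $g\mapsto f(g-uu^\top)$. Bayes' rule, applied conditionally on $H$, gives

$$\rho(du)=\frac{f(G-uu^\top)}{m_H(G)}\,\nu_H(du),\qquad m_H(g)=\int f(g-uu^\top)\,\nu_H(du). \tag{3.5}$$

Here $m_H$ is the density of $G$ given $H$, so $0<m_H(G)<\infty$ almost surely. On the orbit $\operatorname{tr}(uu^\top)=\operatorname{tr}H$, so the exponential factor of $f$ cancels, leaving (3.4). □

**Remark 1 (Priors with a density).** Suppose $X_1$ has Lebesgue density $\pi$. Orthogonal maps preserve Lebesgue measure, so $(A,M_L)$ has density $\pi(a^\top m)$ with respect to Haar measure times Lebesgue measure. Given $M_L=m$, the matrix $X_1=A^\top m$ therefore has density proportional to $\pi$ with respect to the invariant probability measure on $\mathcal O_nm$. By Theorem 3.5 this law is $\nu_H$. Thus $\nu_H$ is the restricted prior $\pi/\int_{\mathcal O_nm}\pi$ of DMW.

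### 3.4. When TM² Is $\epsilon$-Strong Collection Obfuscating

**Theorem 3.6.**

*(a) Let $p_2=n+1$. For every prior, if (3.1) has probability at least $1-\epsilon$, then TM² is $\epsilon$-strong collection obfuscating.*

*(b) Let $p_2\ge n$ and $p_2\ne n+1$, and let $X_1$ have a Lebesgue density. For every $\sigma>0$, almost surely $\rho\neq\nu_H$. Hence TM² is not $\epsilon$-strong collection obfuscating for any $\epsilon<1$.*

*Proof of (a).* On the event (3.1), Theorem 3.4 gives (i). In (3.4) the exponent is zero, and by (3.3) the constraint $uu^\top\prec G$ holds on the whole orbit. So Theorem 3.5 gives (ii). □

Part (b) is proved in Appendix B. For every $p_2\ge n$ the probability of (3.1) tends to one as $\sigma\to\infty$, so (b) contradicts DMW Theorem 3.9 for each such $p_2\ne n+1$.

**Remark 2 (Choice of the variance).** For $p_2=n+1$, $t\ge0$ and $w\succ0$, we have $f(w+tI)=e^{-nt/(2\sigma^2)}f(w)$. Integrating over $w\succ0$ recovers the known law [Edelman, 1991]

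$$\Pr[\lambda_{\min}(W)>t]=e^{-nt/(2\sigma^2)}. \tag{3.6}$$

So (3.1) has probability exactly $E\,e^{-n\lambda/(2\sigma^2)}$. If the entries of $X_1$ are bounded in absolute value by $x_{\max}$, then $\lambda\le np_1x_{\max}^2$, and the hypothesis of (a) holds as soon as

$$\sigma^2\ge \frac{n^2p_1x_{\max}^2}{2\epsilon}. \tag{3.7}$$

### 3.5. Extension to Other Noise Dimensions

An approximate form of (ii) survives when $p_2\ne n+1$. Write $d_{TV}(\rho,\nu)=\sup_F|\rho(F)-\nu(F)|$.

**Theorem 3.7.** *Let $p_2\ge n$, and let $Z$ consist of the first $\min(p_2,n+1)$ columns of $X_2$. For every prior,*

$$E\,d_{TV}(\rho,\nu_H)\le\Pr[\lambda_{\min}(ZZ^\top)\le\lambda].$$

*In particular, the left side is at most $\epsilon$ if $p_2\ge n+1$, the entries of $X_1$ are bounded in absolute value by $x_{\max}$, and (3.7) holds.*

The proof is in Appendix C. Appendix A shows that $Z$ cannot in general be replaced by all of $X_2$.

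## 4. Discussion and Conclusions

The proof of Theorem 3.6(a) uses the extension of an isometry, the chi-square density and Bayes' rule. It needs none of the iterated integrals over sets of masks, or the bijections between them, in DMW Appendix D. It covers discrete priors without change and accounts for the masks each party holds. For $p_2=n+1$, the identity (3.6) also takes the place of the random matrix deviation bound in DMW Appendix C.

The determinant in (3.4) is lost at two steps of the earlier argument. Equation (D.5) of DMW integrates a joint density over a lower-dimensional set of masks with no Jacobian factor. Equation (D.9) then treats the sets of right masks belonging to two points of the orbit as translates of each other. The translation is built from one choice of noise at each point, whereas the sets allow every compatible choice.

In practice, $n+1$ noise columns and the variance (3.7) give the exact guarantee for bounded data. With more columns, the same variance gives the approximate guarantee of Theorem 3.7. It is unsafe to rely on (3.1) alone and compensate for a small variance by adding columns.

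## References

M. S. Bartlett. On the theory of statistical regression. *Proceedings of the Royal Society of Edinburgh*, 53:260–283, 1933.

A. A. Ding, G. Miao, and S. S. Wu. On the privacy and utility properties of triple matrix-masking. *Journal of Privacy and Confidentiality*, 10(2), 2020. doi: 10.29012/jpc.674.

A. A. Ding, S. S. Wu, G. Miao, and S. Chen. Reducing noise level in differential privacy through matrix masking. arXiv:2201.04211, 2022.

M. L. Eaton. *Multivariate Statistics: A Vector Space Approach*. Wiley, 1983.

A. Edelman. The distribution and moments of the smallest eigenvalue of a random matrix of Wishart type. *Linear Algebra and Its Applications*, 159:55–80, 1991.

M. Ghosh and B. K. Sinha. A simple derivation of the Wishart distribution. *The American Statistician*, 56(2):100–101, 2002.

W. Jiang, C. Xie, and Z. Zhang. Wishart mechanism for differentially private principal components analysis. arXiv:1511.05680, 2015.

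O. Sheffet. Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056, 2015.

D. Ting, S. E. Fienberg, and M. Trottini. Random orthogonal matrix masking methodology for microdata release. *International Journal of Information and Computer Security*, 2(1):86–105, 2008.

J. Wishart. The generalised product moment distribution in samples from a normal multivariate population. *Biometrika*, 20A:32–52, 1928.

S. S. Wu, S. Chen, D. L. Burr, and L. Zhang. A new data collection technique for preserving privacy. *Journal of Privacy and Confidentiality*, 7(3):99–129, 2017.

## Appendix A. A Counterexample to the Published Statement

This example uses none of the results above. It also does not depend on how a density is restricted to an orbit, which is a Lebesgue null set.

Fix $n\ge2$ and $p_1=1$. Let $X_1=e_J+\xi$, where $e_J$ is a uniformly chosen standard basis vector of $\mathbb R^n$, and $\xi$ is independent of $J$ and uniform in the ball of radius $1/10$ about the origin. This prior has a bounded density. The index $J$ identifies the one participant with a large response. By symmetry, $J$ is independent of $H=\|X_1\|^2$.

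Set $\sigma^2=2/p_2$ and let $p_2\to\infty$. By the law of large numbers, $W\to2I$ in probability. Since $\lambda\le1.21$, the probability of (3.1) tends to one.

Row $i$ of $M_R$ has squared length $X_{1,i}^2+W_{ii}$. The first term is at least $0.81$ for $i=J$ and at most $0.01$ otherwise. Hence the index $\hat J$ of the longest row, which the provider can compute, satisfies

$$\Pr[\hat J=J]\to1. \tag{A.1}$$

Now let $\kappa_H$ be any law for $X_1$ that depends measurably on the orbit alone, as the restricted prior does under (i). Let $F$ be the event that the provider's posterior equals $\kappa_H$, and suppose $\Pr[F]\ge1-\epsilon$. Let $j(H)$ be the first most probable value of $J$ under $\kappa_H$. The event $F$ is determined by the view, and on it no guess has higher posterior probability than $j(H)$. Therefore

$$\Pr[\hat J=J]\le\epsilon+\Pr[j(H)=J]=\epsilon+\frac1n.$$

Take $\epsilon=1/4$. For large $p_2$ the hypothesis of DMW Theorem 3.9 holds, while its conclusion contradicts (A.1).

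Since $J$ is uniform under $\nu_H$, we also have $E\,d_{TV}(\rho,\nu_H)\ge\Pr[\hat J=J]-1/n\to1-1/n$. So the published hypothesis does not even imply an approximate form of (ii) that is uniform in $p_2$.

## Appendix B. Proof of Theorem 3.6(b)

Almost surely $\lambda>0$. Also $G$ is almost surely not a multiple of $I$, because it has a density and $n\ge2$. By Remark 1, $\nu_H$ is almost surely absolutely continuous with respect to the invariant measure on the orbit. Fix an outcome with these properties for which (3.4) holds, and suppose $\rho=\nu_H$.

The exponent in (3.4) is nonzero. So $\varphi(u)=\det(G-uu^\top)$ equals a positive constant $\nu_H$-almost everywhere, and hence on a set of positive invariant measure.

Since $p_1<n$, some reflection fixes $X_1$. The orbit and its invariant measure are therefore the images of the connected group $SO_n$ and its Haar measure under $Q\mapsto QX_1$. The function $Q\mapsto\varphi(QX_1)$ is real analytic, and the level sets of a nonconstant real analytic function on a connected analytic manifold are null. Thus $\varphi$ equals the same positive constant on the whole orbit.

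Work in an orthonormal eigenbasis of $G$, with eigenvalues $g_1,\dots,g_n$ ordered so that $g_1\ne g_2$. Since $p_1<n$, the eigenvalues of $X_1X_1^\top$ can be listed as $\lambda,0,s_3,\dots,s_n$. The orbit contains matrices $u$ and $u'$ with

$$uu^\top=\operatorname{diag}(\lambda,0,s_3,\dots,s_n),\qquad u'u'^\top=\operatorname{diag}(0,\lambda,s_3,\dots,s_n).$$

Put $R=\prod_{i\ge3}(g_i-s_i)$, which is nonzero because $\varphi(u)>0$. Then

$$\varphi(u)-\varphi(u')=\big[(g_1-\lambda)g_2-g_1(g_2-\lambda)\big]R=\lambda(g_1-g_2)R\ne0,$$

a contradiction. □

## Appendix C. Proof of Theorem 3.7

We use Doeblin's device of a common lower bound for all the likelihoods. Condition on $H$, and suppose that $0\le h(g)\le f(g-uu^\top)$ for every $g$ and every $u$ in the orbit. By (3.5), $\rho\ge[h(G)/m_H(G)]\,\nu_H$, so

$$d_{TV}(\rho,\nu_H)\le1-\frac{h(G)}{m_H(G)}.$$

Integrating against the conditional density $m_H$ of $G$ gives

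$$E[d_{TV}(\rho,\nu_H)\mid H]\le1-\int h(g)\,dg. \tag{C.1}$$

We take $h(g)=0$ unless $g\succ\lambda I$. For $g\succ\lambda I$ and $u$ in the orbit,

$$0\prec g-\lambda I\preceq g-uu^\top\preceq g.$$

If $p_2=n$, both factors in (3.2) decrease in the order $\preceq$ on positive definite matrices. We may therefore take $h(g)=f(g)$ on $\{g\succ\lambda I\}$, and $\int h=\Pr[\lambda_{\min}(W)>\lambda\mid H]$.

If $p_2\ge n+1$, the determinant factor is nondecreasing and the exponential factor is decreasing. On the same set we may therefore take

$$h(g)=c\,\det(g-\lambda I)^{(p_2-n-1)/2}e^{-\operatorname{tr}g/(2\sigma^2)}=e^{-n\lambda/(2\sigma^2)}f(g-\lambda I),$$

and $\int h=e^{-n\lambda/(2\sigma^2)}$.

In both cases $\int h=\Pr[\lambda_{\min}(ZZ^\top)>\lambda\mid H]$, where the second case uses (3.6) for $ZZ^\top$. Averaging (C.1) over $H$ proves the bound. The last assertion follows from Remark 2. □
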